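\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sos}{\mathsf{sos}}
\newcommand{\pen}{\mathsf{pen}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Robust PCA without Random Signs, Locations or Noise:\\ Oracle Rates and Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

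\begin{document}
\maketitle

\begin{abstract}
Oracle-rate guarantees for robust principal component analysis assume random corruption: independent symmetric noise, and outliers with random locations and signs. We show that for a matrix with random factors it is enough for the corruption to be independent of the signal. Take an $n\times n$ matrix of rank $r<\sqrt n$ with centered sub-Gaussian factors. Add \emph{any} fixed matrix in which at most a small constant fraction of each row and column exceeds $\sigma$ in magnitude, and reveal each entry with probability $p\gtrsim (r\log^3 n)/n$. If the smallest singular value is at least a large multiple of $\sigma n$, then polynomial-time estimators attain Euclidean error $\sigma\sqrt{nr/p}$ and entrywise error $\sigma\sqrt{r/(np)}$, up to logarithmic factors, for every condition number. Under logarithmically stronger conditions we obtain asymptotically exact confidence intervals for individual entries. Neither the signal strength condition nor independence from the signal can be removed. Under the planted sparse vector conjecture, the rank bound cannot be improved by a polynomial factor. The proofs rest on an inequality that ties a sequence of convex programs to the approximate stationary points of a nonconvex robust loss.
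\end{abstract}

\noindent\textbf{Keywords:} robust principal component analysis, non-random outliers, confidence intervals, convex relaxation, leave-one-out estimation

\tableofcontents

\section{Introduction}

Low-rank matrices are routinely estimated from data that are noisy, partly wrong and mostly missing. The errors in such data tend to be structured. A pedestrian occludes adjacent pixels in consecutive frames, and a faulty sensor reads too high for days. Such errors are neither independent nor symmetric, although they may well be unrelated to the matrix of interest. This paper asks how accurately \emph{robust principal component analysis} (robust PCA) can be carried out when this last property is the only stochastic assumption on the errors.

Formally, $L^\star\in\R^{n\times n}$ is an unknown matrix of rank $r$, and we observe
\begin{equation}
M_{ij}=L^\star_{ij}+W_{ij},\qquad (i,j)\in\Omega,
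\end{equation}
where $\Omega\subseteq[n]\times[n]$ contains about a fraction $p$ of the positions. The corruption is usually written as $W=E+S^\star$, with dense noise $E$ of size about $\sigma$ and sparse outliers $S^\star$ of arbitrary size.

\subsection{Convex programming under random corruption}

Let $\PO$ set the entries outside $\Omega$ to zero. The standard estimator solves
\begin{equation}\label{eq:cvx}
\underset{L,S}{\text{minimize}}\quad \tfrac12\|\PO(L+S-M)\|_\F^2+\lambda\|L\|_*+\tau\|S\|_1 .
\end{equation}
Chen, Fan, Ma and Yan \cite{CFMY21} proved that \eqref{eq:cvx} is near-optimal in the Euclidean and entrywise norms when $r$, the condition number $\kappa$ and the incoherence parameter $\mu$ are bounded. Its Euclidean error is then of order $\sigma\sqrt{nr/p}$. We call this the \emph{oracle rate}, because it is the error under Gaussian noise of an oracle that knows the outliers and the tangent space at $L^\star$ \cite{CP10}. Their theorem assumes independent symmetric noise, and outliers with random locations and independent uniform signs.

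\subsection{The gap for non-random corruption}

The sign assumption is essential for that theorem. In \cite[Section 1.6]{CFMY21}, a fraction $\rho_{\mathsf s}$ of the entries is shifted upward by a multiple of $\sigma$. The program absorbs the mean of these outliers into its estimate and incurs an error of order $\sigma\rho_{\mathsf s}n$, nearly $\sqrt n$ times the oracle rate.

Theory that permits arbitrary outliers is much weaker. The bounds of \cite{ANW12,KLT17} contain a term of order at least $\|L^\star\|_\infty n\sqrt{\rho_{\mathsf s}}$. Even without noise, the guarantees of \cite{CSPW11,HKZ11,CJSC13,NNS14} for arbitrary locations tolerate only a fraction $O(1/r)$ of outliers per row. This leaves the following question.
\begin{quote}
\emph{Can the oracle rate, and valid entrywise inference, be achieved efficiently with no distributional assumption on the noise or the outliers?}
\end{quote}

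\subsection{Models, assumptions and notation}

\begin{assumption}[Random factors]\label{as:factor}
$L^\star=X\Sigma Y^\top$, where $\Sigma\in\R^{r\times r}$ is deterministic and invertible. The entries of $X,Y\in\R^{n\times r}$ are independent, with mean zero, variance one and sub-Gaussian norm $O(1)$.
\end{assumption}

\begin{assumption}[Random sampling]\label{as:sample}
Each position belongs to $\Omega$ with probability $p$, independently of the other positions and of $(X,Y)$.
\end{assumption}

\begin{assumption}[Arbitrary corruption]\label{as:W}
$W\in\R^{n\times n}$ is a fixed matrix. Each of its rows and columns has at most $\rho n$ entries larger than $\sigma>0$ in magnitude.
\end{assumption}

By conditioning, $W$ may also be random with any law, provided that it is independent of $(X,Y,\Omega)$. Its entries may all be positive, and its outliers may form huge blocks of low rank. Assumption~\ref{as:factor} is a standard factor model, close to the one simulated in \cite{CFMY21}. We write $x_i,y_j\in\R^r$ for the rows of $X,Y$ and put $\smin:=n\,\sigma_r(\Sigma)$. When $r=o(n)$, this is $(1+o(1))\sigma_r(L^\star)$ with high probability.

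The symbols $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_*$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ denote the spectral (or vector Euclidean), Frobenius, nuclear, largest-entry and largest-row norms. The \emph{degree} of a set $O\subseteq[n]\times[n]$ is the largest number of its elements in one row or column. For an index set or subspace $T$, the orthogonal projection is $\cP_T$. The tangent space at a matrix with compact SVD $U\Lambda V^\top$ is $\{UA^\top+BV^\top\}$. Scalar functions act entrywise on matrices. The notation $f\lesssim g$ means $f\le Cg$, where constants depend at most on the sub-Gaussian norm in Assumption~\ref{as:factor}. We take $n$ sufficiently large. In the proofs, ``with high probability'' means with probability $1-O(n^{-20})$.

\subsection{Main results}

Section~\ref{sec:arch} defines an estimator $\widehat L$, a leave-one-out refinement $\widetilde L$, and variance estimates $\widehat v_{ij}$. They use $r$, $p$, $\sigma$ and any number $\zeta_0\ge 8n\|\Sigma\|_\F$. They run in time polynomial in $n$ and $\log(\zeta_0/\sigma)$, under the usual convention that bounded convex programs with efficient separation oracles are solved exactly.

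\begin{theorem}[Estimation]\label{thm:est}
Suppose that Assumptions~\ref{as:factor}--\ref{as:W} hold and that
\begin{equation}\label{eq:cond}
r<\sqrt n,\qquad np\ge C_{\mathsf{sample}}\,r\log^3 n,\qquad \rho\le c_{\mathsf{out}},\qquad \smin\ge C_{\mathsf{signal}}\,\sigma n,
\end{equation}
for large enough constants $C_{\mathsf{sample}},C_{\mathsf{signal}}$ and a small enough constant $c_{\mathsf{out}}>0$. With probability $1-O(n^{-10})$,
\begin{equation}\label{eq:rates}
\|\widehat L-L^\star\|_\F\lesssim\sigma\sqrt{\frac{nr}{p}+n\log n},
\qquad
\|\widetilde L-L^\star\|_\infty\lesssim\sigma\sqrt{\frac{r\log^3 n}{np}} .
\end{equation}
\end{theorem}

\begin{theorem}[Inference]\label{thm:clt}
Consider a sequence of problems as in Theorem~\ref{thm:est} for which
\[
\frac{np}{r\log^6 n}\to\infty\qquad\text{and}\qquad\frac{\smin}{\sigma n\log^{3/2}n}\to\infty .
\]
Suppose that $r\to\infty$, or that the factors are Gaussian or Rademacher. Let $(i,j)$ be a position with
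\begin{equation}\label{eq:nondeg}
\sum_k\min\{W_{ik}^2,\sigma^2\}+\sum_m\min\{W_{mj}^2,\sigma^2\}\gtrsim\sigma^2 n .
\end{equation}
Then $(\widetilde L_{ij}-L^\star_{ij})/\sqrt{\widehat v_{ij}}$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

We draw attention to four features. Table~\ref{tab} gives a comparison with earlier guarantees.
\begin{itemize}
\item \emph{No bias term.} The first bound in \eqref{eq:rates} is the oracle rate whenever $r/p\ge\log n$, and is within $\sqrt{\log n}$ of it otherwise. No term of order $\sigma\rho n$ appears, even if every entry of $W$ is positive.
\item \emph{A constant fraction of outliers in arbitrary locations.} The fraction $c_{\mathsf{out}}$ does not decrease with $r$, $\kappa$ or $n$.
\item \emph{Near-optimal sample size.} About $nr\log^3 n$ observations suffice. The condition number enters neither the assumptions nor the error bounds.
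\item \emph{Confidence intervals with no noise model.} The interval $\widetilde L_{ij}\pm z_{1-\alpha/2}\sqrt{\widehat v_{ij}}$ has asymptotic coverage $1-\alpha$, where the probability is over the factors and the sampling. Condition \eqref{eq:nondeg} only says that $\sigma$ does not grossly overstate the corruption in row $i$ and column $j$. The limiting variance is the sum of Huber's sandwich variances \cite{Hub73} for two regressions on the \emph{true} factors.
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\caption{Conditions for robust PCA with missing data, up to constants.}\label{tab}
\medskip
\begin{tabular}{c|c|c|c|c|c}
\hline
&Signal&Noise&Outliers&Outlier fraction&Lower bound on $np$\\\hline
\cite{CFMY21}&incoherent&indep., symmetric&random sites, signs&$1/(\kappa^3\mu r\log n)$&$\kappa^4\mu^2r^2\log^6n$\\
\cite{WW24}&incoherent&none&arbitrary&$1/(\kappa^2\mu^2r^2)$&$\kappa^4\mu^3r^3\log n$\\
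Theorem~\ref{thm:est}&random factors&arbitrary, fixed&arbitrary, fixed&constant&$r\log^3n$\\\hline
\end{tabular}
\end{table}

The signal strength condition in \eqref{eq:cond} is stronger than the one needed for independent noise. The next result interpolates between the two.

\begin{corollary}[Weak signals]\label{cor:weak}
Suppose that Assumptions~\ref{as:factor}--\ref{as:sample} and the first two conditions in \eqref{eq:cond} hold. Let $W=E+S^\star$, with $(E,S^\star)$ independent of $(X,Y,\Omega)$. Assume that $E$ has independent symmetric entries with $\mathbb P(|E_{ij}|>\sigma)\le c_{\mathsf{out}}/4$. Assume also that $S^\star$, which may depend on $E$, has support of degree at most $\rho_{\mathsf s}n\le c_{\mathsf{out}}n/2$. With the tuning parameter $\lambda=C\sigma(\sqrt{n/p}+\rho_{\mathsf s}n)$ for a large constant $C$, and with probability $1-O(n^{-10})$,
\[
\|\widehat L-L^\star\|_\F^2\lesssim\sigma^2\Big(\frac{nr}{p}+\rho_{\mathsf s}^2\,n\log n\Big)+\sum_{k:\ \sigma_k(L^\star)<C_0\lambda}\sigma_k(L^\star)^2,
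\]
where $C_0$ is an absolute constant.
\end{corollary}

For instance, take the example of \cite[Section 1.6]{CFMY21}, where $p=1$, $r=O(1)$ and $\rho_{\mathsf s}\asymp1/\log n$. Let the factors be Rademacher and let $\smin$ be a large constant multiple of $\sigma\rho_{\mathsf s}n$. The error of \eqref{eq:cvx}, tuned as in that paper, is of order $\sigma n/\log n$. The error of $\widehat L$ is $O(\sigma\sqrt n)$.

\subsection{A peek at the technical approach}

Let $\psi$ be a bounded score function and let $\Psi=\PO\psi(W)$. Random signs make the spectral norm $\|\Psi\|$ small, and this norm governs the error of \eqref{eq:cvx}. An estimator of rank $r$, however, responds to first order only to the projection of $\Psi$ onto the tangent space at $L^\star$. A random tangent space captures about a fraction $r/n$ of the energy of \emph{any} fixed matrix. This accounts for the oracle rate.

The difficulty is to compute such an estimator when the outliers can form low-rank blocks larger than $L^\star$. We solve a sequence of convex programs over shrinking neighborhoods of the current iterate. The feasible sets are built so that every feasible error has little energy on sets of small degree. They also have small entrywise covering numbers, so this property survives sampling at a rate nearly linear in $r$.

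The outcome is Theorem~\ref{thm:oracle}. It bounds the distance from the iterates to any admissible rank-$r$ matrix by the size of the nonconvex gradient at that matrix. Comparing a convex solution with an approximate nonconvex stationary point is the idea of \cite{CCFMY20,CFMY21}. We make the comparison twice: with $L^\star$, which gives the Euclidean bound, and with an explicit first-order correction of $L^\star$, which leads to the entrywise expansion.

\subsection{Necessity of the assumptions}

\begin{theorem}\label{thm:lower}
Let $p=1$ and $r=o(n)$.
\begin{enumerate}
\item[(a)] \emph{Signal strength.} Let the factors be Rademacher, let $\Sigma$ be diagonal, and let $\smin\le\rho_{\mathsf s}\sigma_0 n$. There is a pair $(E,S^\star)$ independent of $L^\star$ with the following properties. The entries of $E$ are i.i.d.\ $\mathcal N(0,\sigma_0^2)$. The support of $S^\star$ is i.i.d.\ Bernoulli with parameter at most $\rho_{\mathsf s}/2$. Every estimator has Euclidean error at least $\smin/2$ with probability at least $1/2-o(1)$.
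\item[(b)] \emph{Independence.} If $W$ in Assumption~\ref{as:W} may depend on $L^\star$, then every estimator has Euclidean error at least $\sigma n\sqrt\rho/6$ with probability at least $1/2-o(1)$ on some instance. This remains true however large $\smin$ is required to be.
\item[(c)] \emph{Rank.} Fix $\rho\in(0,1)$ and take Gaussian factors with $\Sigma=I$. Suppose that a polynomial-time estimator has Euclidean error $o(n)$ with probability $1-o(1)$, uniformly over fixed $W$ whose support has degree at most $\rho n$. Then a Bernoulli--Gaussian vector of density $\rho/2$, planted in a random $(r+1)$-dimensional subspace of $\R^{2n}$ as in \cite[Model 1.1]{MW21}, can be estimated consistently in polynomial time.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Take $\sigma_0$ to be a small constant multiple of $\sigma$. Part (a) then shows that the thresholds $\sigma n$ in Theorem~\ref{thm:est} and $\sigma\rho_{\mathsf s}n$ in Corollary~\ref{cor:weak} have the right order whenever they dominate the oracle rate. Mao and Wein \cite{MW21} conjecture, and support by a low-degree lower bound, that the task in (c) is intractable once $r$ exceeds $\sqrt n$ by a polylogarithmic factor. Our claim that the rank bound is essentially optimal is conditional on this conjecture.

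\section{Prior art}

Convex robust PCA originates in \cite{CSPW11,CLMW11}. Without noise, a constant fraction of randomly located outliers can be corrected \cite{CLMW11,CJSC13}. For arbitrary locations, the convex guarantees \cite{CSPW11,HKZ11,CJSC13} and the nonconvex ones \cite{NNS14,YPCC16,WW24} require a fraction that decays at least like $1/r$. Without noise or outliers, the optimal sample size $\mu nr\log n$ for matrix completion was recently obtained in \cite{Har26,YCT26}.

With dense noise, the closest work is \cite{CFMY21}. It raises the sign question, and lists the dependence on $r$ and $\kappa$, a constant outlier fraction, and inference as further directions. Huber-type estimators have been analyzed for independent symmetric corruption \cite{dLN21} and for independent heavy-tailed noise \cite{WF22}. Entrywise normal approximations for matrix completion were developed in \cite{CFMY19,XY21} under independent centered noise. A conformal approach to robust PCA appears in \cite{YWKP26}.

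Our modeling assumption has two precedents. In linear regression with a known Gaussian design, Huber's estimator is consistent under deterministic corruption chosen independently of the design \cite{TJSO14,dNS21}. In approximate factor models, strong factors can be estimated under weakly dependent errors \cite{Bai03}, or under errors with a vanishing conditional quantile \cite{CDG21}. Here both designs are unknown, and there is no condition on the centering, moments or dependence of the errors. We know of no earlier oracle rate or normal approximation for robust PCA in this generality.

Several tools are borrowed. Thresholds based on row and column quantiles come from \cite{YPCC16}. Convex relaxations of projection matrices are used in \cite{VCLR13,ACCV21,BCP22}. Leaving large singular values unpenalized is the idea of \cite{HZY13,GHG16}. Fourth-moment certificates that a random subspace has no sparse vector are due to \cite{BBH12}; see \cite{DHPT24} for stronger ones. Our sampling lemma uses Maurey's method as in \cite{RV08}, and is related to the max-norm bounds of \cite{SS05,FS11}.

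\section{Architecture of the proof}\label{sec:arch}

Throughout, $\eps\in(0,1/2]$ is a small absolute constant and $C_0\ge2$ is a large one. Both are fixed in Section~\ref{sec:contraction}.

\subsection{A sequence of localized convex programs}

\paragraph{The score.} Let $\psi$ be the odd function with $\psi'(x)=\min\{1,(2-|x|/(2\sigma))_+\}$. Thus $\psi(x)=x$ for $|x|\le2\sigma$, $|\psi|\le3\sigma$, and $\psi'$ is $1/(2\sigma)$-Lipschitz. Put $\varphi(x)=x-\psi(x)$. This function is $1$-Lipschitz and satisfies $|\varphi(x)|\le(|x|-2\sigma)_+$. Soft thresholding is denoted by $\mathcal S_\theta(x)=\mathsf{sign}(x)(|x|-\theta)_+$.

\paragraph{Relaxed projections.} Fix $\nu>0$ and an integer $s\in[1,n]$. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most four in $(z,w)\in\R^n\times\R^n$ such that
\begin{itemize}
\item $\pE1=1$, and $\pE f^2\ge0$ when $\deg f\le2$;
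\item $\pE[fg]=0$ when $\deg f\le2$ and $g$ is one of $w_i^2-w_i$, $\ w_iz_i-z_i$, $\ \|z\|^2-1$;
\item $\pE[f^2(s-\sum_iw_i)]\ge0$ when $\deg f\le1$.
\end{itemize}
For symmetric $\Pi$, let $\sos_s(\Pi)=\max_{\pE}\pE[z^\top\Pi z]$. This is a convex function of $\Pi$, computable by semidefinite programming. It is monotone in the semidefinite order and $1$-Lipschitz in the spectral norm. Define the convex set
\[
\cC=\{\Pi:\ 0\preceq\Pi\preceq I,\ \ \max_i\Pi_{ii}\le\nu,\ \ \sos_s(\Pi)\le\eps^2\}.
\]
Evaluation at an $s$-sparse unit vector and its support indicator is a pseudo-expectation. Therefore
\begin{equation}\label{eq:spread}
\|(\Pi^{1/2}g)_B\|\le\eps\|g\|\qquad\text{for all }\Pi\in\cC,\ g\in\R^n,\ B\subseteq[n]\text{ with }|B|\le s .
\end{equation}

\paragraph{Local feasible sets.} Let $\cK(Z,\zeta)$ consist of all $L$ with $\|L-Z\|_\F\le\zeta$ that can be written as
\[
L=\Pi Z+\Pi^{1/2}G=Z\Gamma+G'\Gamma^{1/2},\qquad \Pi,\Gamma\in\cC,\quad\|G\|_\F,\|G'\|_\F\le\zeta .
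\]
A matrix $B$ equals $\Pi^{1/2}G$ for some $\|G\|_\F\le\zeta$ if and only if $\left(\begin{smallmatrix}\Pi&B\\B^\top&\Lambda\end{smallmatrix}\right)\succeq0$ for some $\Lambda$ with $\mathrm{tr}\,\Lambda\le\zeta^2$. Hence $\cK(Z,\zeta)$ is compact and convex, and one can optimize over it.

\paragraph{Algorithm 1.} The parameters are $\sigma,p,\nu,s$ and $\lambda,\zeta_0>0$. Start from $L^0=0$. For $t=0,1,\dots$, put $\zeta_t=2^{-t}\zeta_0$ and carry out two steps.
\begin{enumerate}
\item Let $R=\PO(M-L^t)$. Let $q_i$ and $q'_j$ be the $(\lfloor sp/2\rfloor+1)$-th largest magnitudes in row $i$ and in column $j$ of $R$. Set
\[
\theta_{ij}=(\max\{q_i,q'_j\}-2\sigma)_+,\qquad S^t_{ij}=\varphi\big(\mathcal S_{\theta_{ij}}(R_{ij})\big).
\]
\item Let $P_t,Q_t$ project onto the left and right singular vectors of $L^t$ whose singular values are at least $C_0\lambda/2$. Put $\pen_t(L)=\|(I-P_t)L(I-Q_t)\|_*$ and choose
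\begin{equation}\label{eq:step}
L^{t+1}\in\arg\min_{L\in\cK(L^t,\zeta_t)}\ \frac1{2p}\|\PO(L+S^t-M)\|_\F^2+\lambda\,\pen_t(L).
\end{equation}
If the feasible set is empty, put $L^{t+1}=L^t$.
\end{enumerate}
Ties are broken by a fixed rule. The output is $\widehat L=L^{t}$ for the first $t$ with $\zeta_t\le\sigma$.

\subsection{Closeness to approximate stationary points}

Fix $U,V\in\R^{n\times r}$ with orthonormal columns and $\|U\|_{2,\infty}^2,\|V\|^2_{2,\infty}\le\nu$. A rank-$r$ matrix $L^\circ$ with singular vectors $U^\circ,V^\circ$ is called \emph{admissible} if the projections $P=U^\circ U^{\circ\top}$ and $Q=V^\circ V^{\circ\top}$ belong to $\cC$, and if for some $r\times r$ matrices $R_1,R_2$,
\begin{equation}\label{eq:adm}
\|U^\circ-UR_1\|_{2,\infty}\le\eps/\sqrt n,\qquad\|V^\circ-VR_2\|_{2,\infty}\le\eps/\sqrt n .
\end{equation}

\begin{theorem}\label{thm:oracle}
Suppose that $p\ge C(\nu+1/s)\log^2n$ for a large absolute constant $C$. With high probability over $\Omega$, the following holds simultaneously for all data $M$ and all admissible $L^\circ$. Let $T^\circ$ be the tangent space at $L^\circ$, and put $\Psi^\circ=\PO\psi(M-L^\circ)$. Assume that
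\begin{enumerate}
\item[(i)] the set $O^\circ=\{(i,j)\in\Omega:|M_{ij}-L^\circ_{ij}|>2\sigma\}$ has degree at most $\eps^2sp$;
\item[(ii)] $\lambda\ge\|\Psi^\circ\|/p$ and $\zeta_0\ge2\|L^\circ\|_\F$.
\end{enumerate}
Then for every $t\ge0$,
\[
\|L^t-L^\circ\|_\F\le\zeta_t+3C_0\,e,\qquad\text{where}\quad
e=\frac{\|\cP_{T^\circ}\Psi^\circ\|_\F}{p}+\Big(\sum_{k:\ \sigma_k(L^\circ)<C_0\lambda}\sigma_k(L^\circ)^2\Big)^{1/2}.
\]
\end{theorem}

Let $h$ be an antiderivative of $\psi$. Then $-\cP_{T^\circ}\Psi^\circ$ is the gradient at $L^\circ$ of the loss $\sum_\Omega h(M_{ij}-L_{ij})$ on the manifold of rank-$r$ matrices.

\begin{remark}
Theorem~\ref{thm:oracle} does not need random factors. If $\Pi\succeq0$ has diagonal entries at most $\nu$, then
\[
\pE[z^\top\Pi z]=\sum_{i,j}\Pi_{ij}\,\pE[(z_iw_j)(z_jw_i)]\le\nu\sum_{i,j}\pE[z_i^2w_j^2]\le\nu s .
\]
So every fixed $\mu$-incoherent matrix is admissible with respect to its own singular vectors, with $\nu=\mu r/n$ and $s=\lfloor\eps^2/\nu\rfloor$. Suppose that $W$ has independent symmetric entries with $\mathbb P(|W_{ij}|>\sigma)\le c/(\mu r)$. Then $\lambda\asymp\sigma\sqrt{n/p}$ satisfies (ii) \cite{BvH16}, and $e\lesssim\lambda\sqrt r$. This gives the Euclidean error $O(\sigma\sqrt{nr/p})$ once $np\gtrsim\mu r\log^2n$, with no condition on the singular values.
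\end{remark}

The proof uses three lemmas. For an admissible $L^\circ$, let $\cD$ be the set of matrices $H$ such that
\[
\|H\|_\F\le1,\qquad H(I-Q)=\Pi^{1/2}G,\qquad (I-P)H=G'\Gamma^{1/2}
\]
for some $\Pi,\Gamma\in\cC$ and $\|G\|_\F,\|G'\|_\F\le1$. This set is closed under multiplication by scalars in $[-1,1]$. It contains every $H$ with $H=PHQ$ and $\|H\|_\F\le1$.

\begin{lemma}[Localization]\label{lem:loc}
If $L'=PL'Q$ and $\|Z-L'\|_\F\le\zeta$, then $L'\in\cK(Z,\zeta)$ and $\cK(Z,\zeta)-L'\subseteq2\zeta\cD$.
\end{lemma}
\begin{proof}
The identities $L'=PZ+P(L'-Z)=ZQ+(L'-Z)Q$ give the first claim. Let $L\in\cK(Z,\zeta)$ and $H=L-L'$. Then $\|H\|_\F\le2\zeta$. Since $L'(I-Q)=0$,
\[
H(I-Q)=\Pi^{1/2}\big[\Pi^{1/2}(Z-L')+G\big](I-Q),
\]
and the bracket has Frobenius norm at most $2\zeta$. The same argument applies to $(I-P)H$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:samp}
Suppose that $p\ge C\eps^{-2}(\nu+1/s)\log^2n$. With high probability, for all admissible $L^\circ$, all $H\in\cD$ and all $O\subseteq\Omega$ of degree at most $sp$,
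\[
\|\PO H\|_\F\lesssim\sqrt p,\qquad\|\cP_OH\|_\F\lesssim\eps\sqrt p,\qquad\|H\|_\F\lesssim p^{-1/2}\|\PO H\|_\F+\eps .
\]
The constants do not depend on $\eps$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:samp}.\end{proof}

\begin{lemma}[Thresholding]\label{lem:clip}
Assume (i) and put $D=L^\circ-L^t$. There is a set $O\subseteq\Omega$ of degree at most $sp$ such that
\[
\|S^t-\PO\varphi(M-L^\circ)\|_\F\le\|\cP_OD\|_\F+3\eps\|\PO D\|_\F .
\]
\end{lemma}
\begin{proof}
Write $W^\circ=M-L^\circ$, so that $R=\PO(W^\circ+D)$. On $\Omega\setminus O^\circ$ we have $\varphi(W^\circ_{ij})=0$ and
\[
|S^t_{ij}|\le(|R_{ij}|-\theta_{ij}-2\sigma)_+\le|D_{ij}|.
\]
Also, $S^t_{ij}\ne0$ forces $|R_{ij}|>\max\{q_i,q'_j\}$, so the support of $S^t$ has degree at most $sp/2$. Let $O$ be the union of this support and $O^\circ$.

On $O^\circ$, the Lipschitz property gives $|S^t_{ij}-\varphi(W^\circ_{ij})|\le|D_{ij}|+\theta_{ij}$. It remains to bound the thresholds. If $q_i>2\sigma$, then at least $sp/2-\eps^2sp\ge sp/4$ observed entries of row $i$ lie outside $O^\circ$ and satisfy $|R_{ij}|\ge q_i$. Each of them has $|D_{ij}|\ge q_i-2\sigma$. Hence $\sum_i(q_i-2\sigma)_+^2\le4\|\PO D\|_\F^2/(sp)$, and likewise for columns. By (i), $\sum_{O^\circ}\theta_{ij}^2\le8\eps^2\|\PO D\|_\F^2$.
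\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:contraction}

We work on the event of Lemma~\ref{lem:samp}. In this proof, implicit constants depend on neither $\eps$ nor $C_0$. Put $\Theta=C_0\lambda$. Split the SVD of $L^\circ$ as $L_++L_-$, where $L_+$ collects the singular values that are at least $\Theta$. Thus $\|L_-\|_\F\le e$. Consider the hypothesis
\begin{equation}\label{eq:ind}
\|L^t-L^\circ\|_\F\le\zeta_t/2\qquad\text{and}\qquad L^t-L^\circ\in4\zeta_t\cD .
\end{equation}
It holds at $t=0$ by (ii). We show that it passes from $t$ to $t+1$ whenever $\zeta:=\zeta_t\ge C_0e$.

Both $L^\circ$ and $L_+$ lie within $\zeta$ of $L^t$. By Lemma~\ref{lem:loc}, $L_+$ is feasible in \eqref{eq:step}. Writing $L=L^{t+1}$ and $H=L-L_+$, the same lemma gives $H\in2\zeta\cD$ and $L-L^\circ\in2\zeta\cD=4\zeta_{t+1}\cD$. Only the norm bound remains.

\paragraph{Step 1: the basic inequality.} We have $\PO(M-S^t-L_+)=\Psi^\circ+F$, where
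\[
F=\PO L_-+\PO\varphi(M-L^\circ)-S^t .
\]
Lemmas~\ref{lem:samp} and \ref{lem:clip} and hypothesis \eqref{eq:ind} give $\|F\|_\F\lesssim\sqrt p\,(e+\eps\zeta)$ and $\|\PO H\|_\F\lesssim\sqrt p\,\zeta$. Comparing the objective values at $L$ and $L_+$ yields
\[
\frac{\|\PO H\|_\F^2}{2p}\le\frac{\langle\Psi^\circ,H\rangle+\langle F,\PO H\rangle}{p}+\lambda\,\pen_t(L_+)-\lambda\,\pen_t(L).
\]
The component of $H$ orthogonal to $T^\circ$ is $(I-P)L(I-Q)$. By (ii), therefore,
\begin{equation}\label{eq:basic}
\frac{\|\PO H\|_\F^2}{2p}\le C(e+\eps\zeta)\zeta+\lambda\Big[\|(I-P)L(I-Q)\|_*-\pen_t(L)+\pen_t(L_+)\Big].
\end{equation}

\paragraph{Step 2: the bracket is of second order.} Each singular value of $L_+$ is either zero or at least $\Theta$. So if $\sigma_k(L^t)<\Theta/2$, then $\sigma_k(L^t)\le|\sigma_k(L^t)-\sigma_k(L_+)|$. Mirsky's inequality gives
\[
\|(I-P_t)L^t\|_\F=\|L^t(I-Q_t)\|_\F\le\|L^t-L_+\|_\F\le\zeta .
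\]
It follows that $(I-P_t)L$, $(I-P_t)L_+$ and $L_+(I-Q_t)$ all have Frobenius norm at most $2\zeta$. Using the pseudoinverse identity $L_+=L_+L_+^\dagger L_+$, we get
\[
\pen_t(L_+)\le\|(I-P_t)L_+\|_\F\,\|L_+^\dagger\|\,\|L_+(I-Q_t)\|_\F\le4\zeta^2/\Theta .
\]
Next, $(I-P)L^t=(I-P)(L^t-L^\circ)$ has norm at most $\zeta/2$, while the singular values of $L^t$ retained by $P_t$ are at least $\Theta/2$. Hence $\|(I-P)P_t\|_\F\le\zeta/\Theta$, and similarly $\|Q_t(I-Q)\|_\F\le\zeta/\Theta$. Decompose $L=P_tL+(I-P_t)LQ_t+(I-P_t)L(I-Q_t)$ and note that $L(I-Q)=H(I-Q)$. This gives
\begin{align*}
\|(I-P)L(I-Q)\|_*&\le\|(I-P)P_t\|_\F\|H\|_\F+\|(I-P_t)L\|_\F\|Q_t(I-Q)\|_\F+\pen_t(L)\\
&\le4\zeta^2/\Theta+\pen_t(L).
\end{align*}
The last term of \eqref{eq:basic} is thus at most $8\lambda\zeta^2/\Theta=8\zeta^2/C_0$.

\paragraph{Step 3: contraction.} We have shown that $\|\PO H\|_\F^2/p\lesssim(\eps+1/C_0)\zeta^2$. The last bound of Lemma~\ref{lem:samp} now gives
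\[
\|L-L^\circ\|_\F\le\|H\|_\F+e\lesssim(\eps+1/C_0)^{1/2}\zeta .
\]
Fix $\eps$ and $C_0$ so that the resulting bound is at most $\zeta/4=\zeta_{t+1}/2$. This completes the induction.

Let $t_*$ be the first $t$ with $\zeta_t<C_0e$, with $t_*=\infty$ if there is none. Hypothesis \eqref{eq:ind} holds for all $t\le t_*$. Every step satisfies $\|L^{t+1}-L^t\|_\F\le\zeta_t$. For $t>t_*$ we therefore have $\|L^t-L^\circ\|_\F\le\zeta_{t_*}/2+2\zeta_{t_*}\le3C_0e$. \qed

\subsection{Euclidean error bounds for random factors}

\begin{lemma}[Certificate]\label{lem:cert}
Under Assumption~\ref{as:factor} with $r\le\sqrt n$, with high probability the projection $P_X$ onto the column space of $X$ satisfies $\sos_s(P_X)\lesssim(s/n)^{1/3}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

From now on, $s=\lfloor c_sn\rfloor$ and $\nu=C_\nu(r\log n)/n$. The constant $c_s$ is small enough that the bound in Lemma~\ref{lem:cert} is at most $\eps^2/4$, and $C_\nu$ is large. Except in Corollary~\ref{cor:weak}, we take $\lambda=6\sigma n$.

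\begin{proof}[Proof of the Euclidean bound in Theorem~\ref{thm:est}]
We use the standard facts collected in Appendix~\ref{app:prelim}. Let $U,V$ be the singular vectors of $L^\star$, which are independent of $\Omega$. By Lemma~\ref{lem:cert} and \eqref{eq:basicXY}, $L^\star$ is admissible. By Fact~\ref{f:bern}, $\Omega$ has degree at most $2np$, and $\{(i,j)\in\Omega:|W_{ij}|>\sigma\}$ has degree at most $2\rho np+C\log n\le\eps^2sp$. For $\Psi=\PO\psi(W)$ it follows that $\|\Psi\|\le6\sigma np=\lambda p$ and $\|\Psi\|_\F\lesssim\sigma n\sqrt p$. So Theorem~\ref{thm:oracle} applies with $L^\circ=L^\star$.

Let $T$ be the tangent space at $L^\star$. Since $\Psi$ is independent of $(X,Y)$, Fact~\ref{f:hw} gives
\begin{equation}\label{eq:tangent}
\frac{\|\cP_T\Psi\|_\F}{p}\lesssim\frac{\|\Psi Y\|_\F+\|\Psi^\top X\|_\F}{p\sqrt n}
\lesssim\frac{\sqrt r\,\|\Psi\|_\F+\sqrt{\log n}\,\|\Psi\|}{p\sqrt n}
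\lesssim\sigma\sqrt{\frac{nr}p}+\lambda\sqrt{\frac{\log n}{n}} .
\end{equation}
Finally, $\sigma_r(L^\star)\ge\smin/2\ge C_0\lambda$, so the second term of $e$ vanishes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
With high probability, $W$ satisfies Assumption~\ref{as:W} with $\rho=c_{\mathsf{out}}$. The matrix $\PO\psi(E)$ has independent symmetric entries, bounded by $3\sigma$ and of variance at most $9\sigma^2p$. Its spectral norm is therefore $O(\sigma\sqrt{np})$ with high probability \cite{BvH16}. The matrix $\Psi-\PO\psi(E)$ has entries bounded by $6\sigma$ and support of degree at most $2\rho_{\mathsf s}np+C\log n$. Since $\log n\le\sqrt{np}$, we get $\|\Psi\|\le\lambda p$. Now apply Theorem~\ref{thm:oracle} and \eqref{eq:tangent}.
\end{proof}

\subsection{A leave-one-out estimator and its expansion}

Fix $(i,j)$ and let $\mathcal I=[n]\setminus\{i\}$ and $\mathcal J=[n]\setminus\{j\}$. The estimate $\widetilde L_{ij}$ is computed as follows.
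\begin{enumerate}
\item Run Algorithm 1 on the data in $\mathcal I\times\mathcal J$. Let $Z$ be a best rank-$r$ approximation of its output, and let $\widehat P,\widehat Q$ project onto the column and row spaces of $Z$.
\item Let $\mathcal J_0=\{k\in\mathcal J:\widehat Q_{kk}\le\nu\}$. Among the vectors $u$ in the row space of $Z$, let $\widehat u$ minimize $\sum_k h(M_{ik}-u_k)$, where $k$ runs over the observed positions of row $i$ in $\mathcal J_0$. With the same range of summation, put
\[
\widehat\tau_{\mathsf{row}}=\sum_k\psi(M_{ik}-\widehat u_k)^2\Big/\Big(\sum_k\psi'(M_{ik}-\widehat u_k)\Big)^2 .
\]
Define $\widehat c$ and $\widehat\tau_{\mathsf{col}}$ in the same way from column $j$ and the column space of $Z$.
\item Set
\[
\widetilde L_{ij}=\widehat u^\top Z^\dagger\widehat c,\qquad
\widehat v_{ij}=n\|Z^\dag\widehat c\|^2\,\widehat\tau_{\mathsf{row}}+n\|(Z^\dagger)^\top\widehat u\|^2\,\widehat\tau_{\mathsf{col}} .
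\]
\end{enumerate}

For the analysis, let $\Psi=\PO\psi(W)$ and $\pi=\PO\psi'(W)$. For all $m,k\in[n]$ define
\begin{equation}\label{eq:alpha}
A_m=\sum_{k\in\mathcal J}\pi_{mk},\quad B_k=\sum_{m\in\mathcal I}\pi_{mk},\quad
\alpha_m=\frac1{A_m}\sum_{k\in\mathcal J}\Psi_{mk}y_k,\quad
\beta_k=\frac1{B_k}\sum_{m\in\mathcal I}\Psi_{mk}x_m .
\end{equation}
The vectors $\alpha_m$ and $\beta_k$ are the linearized errors of robust regressions on the true factors. Put
\[
v_{ij}=\frac{\|y_j\|^2}{A_i^2}\sum_{k\in\mathcal J}\Psi_{ik}^2+\frac{\|x_i\|^2}{B_j^2}\sum_{m\in\mathcal I}\Psi_{mj}^2,
\]
and abbreviate
\[
\ell=\log n,\qquad\gamma=\sqrt{r/(np)},\qquad\omega=\sigma n/\smin=\sigma\|\Sigma^{-1}\|,\qquad\Delta=\omega\sqrt\ell+\gamma\ell^2 .
\]
Under \eqref{eq:cond} we have $\omega\le1$, $\gamma\ell=o(1)$ and $\Delta\lesssim\sqrt\ell$.

\begin{theorem}\label{thm:expand}
Under the assumptions of Theorem~\ref{thm:est}, with high probability $np/2\le A_i,B_j\le2np$ and
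\begin{align}
\big|\widetilde L_{ij}-L^\star_{ij}-\langle\alpha_i,y_j\rangle-\langle x_i,\beta_j\rangle\big|&\lesssim\sigma\gamma\Delta\ell,\label{eq:expand}\\
|\langle\alpha_i,y_j\rangle|+|\langle x_i,\beta_j\rangle|&\lesssim\sigma\gamma\ell,\label{eq:lead}\\
|\widehat v_{ij}-v_{ij}|&=o(1)\cdot\sigma^2(1+\|x_i\|^2+\|y_j\|^2)/(np).\label{eq:var}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:expand}.\end{proof}

\subsection{Proofs of Theorems~\ref{thm:est} and \ref{thm:clt}}

The entrywise bound in Theorem~\ref{thm:est} follows from \eqref{eq:expand}, \eqref{eq:lead}, $\Delta\lesssim\sqrt\ell$ and a union bound over $(i,j)$.

For Theorem~\ref{thm:clt}, the assumption on the factors makes $\|x_i\|^2/r$ and $\|y_j\|^2/r$ bounded above and away from zero in probability. Since $|\psi(x)|\ge\min\{|x|,\sigma\}$, condition \eqref{eq:nondeg} and Fact~\ref{f:bern} give $\sum_{k\in\mathcal J}\Psi_{ik}^2+\sum_{m\in\mathcal I}\Psi_{mj}^2\asymp\sigma^2np$. Hence $v_{ij}/(\sigma\gamma)^2$ is also bounded above and away from zero in probability.

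Condition on $(\Omega,x_i,y_j)$. Then
\[
\langle\alpha_i,y_j\rangle+\langle x_i,\beta_j\rangle=\sum_{k\in\mathcal J}\frac{\Psi_{ik}}{A_i}\langle y_k,y_j\rangle+\sum_{m\in\mathcal I}\frac{\Psi_{mj}}{B_j}\langle x_m,x_i\rangle
\]
is a sum of independent centered variables with total variance $v_{ij}$. By sub-Gaussianity, their third absolute moments add up to at most $Cv_{ij}\,\sigma(\|x_i\|+\|y_j\|)/(np)$. The Berry--Esseen bound is therefore $O_{\mathbb P}((np)^{-1/2})$, and the sum divided by $\sqrt{v_{ij}}$ converges to $\mathcal N(0,1)$.

The hypotheses of Theorem~\ref{thm:clt} say that $\Delta\ell\to0$. So the remainder in \eqref{eq:expand} is $o_{\mathbb P}(\sqrt{v_{ij}})$. By \eqref{eq:var}, $\widehat v_{ij}/v_{ij}\to1$ in probability. Slutsky's lemma finishes the proof. \qed

\section{Discussion}

For a matrix with random factors, the accuracy of robust PCA is not limited by the sign pattern, the locations or the mutual dependence of the errors, as long as the outliers occupy a small constant fraction of each row and column. It is limited by their dependence on the signal and by their ability to imitate a weak component of it. When these two obstacles are absent, the oracle rate and Gaussian confidence intervals are available in polynomial time from nearly the minimal number of observations.

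Several limitations remain. The constant $c_{\mathsf{out}}$ is small and has not been optimized. The degree-four relaxation is expensive, and we make no claim of practical efficiency. The entrywise results are proved only for $\smin\gtrsim\sigma n$, and extending them to the weaker threshold of Corollary~\ref{cor:weak} is open. So is a data-driven choice of $\sigma$. Finally, the stronger certificates of \cite{DHPT24} may allow ranks above $\sqrt n$ when the outlier fraction tends to zero.

\appendix

\section{Preliminaries}\label{app:prelim}

The first three facts are standard forms of the Bernstein, Hanson--Wright and covariance concentration inequalities; see \cite{Ver18}.

\begin{fact}\label{f:bern}
Let $\delta_k$ be independent Bernoulli$(p)$ variables and let $0\le f_k\le b$. With probability at least $1-2e^{-u}$,
\[
\sum_k\delta_kf_k\le2p\sum_kf_k+Cbu\qquad\text{and}\qquad p\sum_kf_k\le2\sum_k\delta_kf_k+Cbu .
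\]
\end{fact}

\begin{fact}\label{f:hw}
Let $\xi$ have independent entries as in Assumption~\ref{as:factor}, and let $A$ be fixed. With high probability, $\|A\xi\|\lesssim\|A\|_\F+\sqrt\ell\,\|A\|$. If $A$ is square, then $\xi^\top A\xi-\mathrm{tr}A$ has sub-exponential norm $O(\|A\|_\F)$.
\end{fact}

\begin{fact}\label{f:cov}
Let $f_k\in[0,1]$ be fixed weights, at most $N$ of which are nonzero. With probability at least $1-2e^{-u}$, we have $\|\sum_kf_k(y_ky_k^\top-I)\|\lesssim\sqrt{N(r+u)}+r+u$.
\end{fact}

In particular, for $r=o(n)$, with high probability
\begin{equation}\label{eq:basicXY}
\|X^\top X-nI\|+\|Y^\top Y-nI\|=o(n),\qquad\|X\|_{2,\infty}+\|Y\|_{2,\infty}\lesssim\sqrt{r\ell}.
\end{equation}

\begin{fact}[{\cite[Theorem 1]{ALPT11}}]\label{f:alpt}
Let $\xi_1,\dots,\xi_n\in\R^D$ be independent, with $D\le n$. Suppose that $\langle\xi_i,a\rangle$ has sub-exponential norm at most $K$ for all unit $a$, and that $\mathbb P(\max_i\|\xi_i\|>K\sqrt D)\le e^{-\sqrt D}$. Then $\|\sum_i\xi_i\xi_i^\top\|\le C(K)\,n$ with probability at least $1-3e^{-c\sqrt D}$.
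\end{fact}

We also use two geometric results. The \emph{dual Sudakov inequality} \cite[Section 3.3]{LT91} says that the unit ball of a Euclidean space can be covered by $\exp(C(\mathbb E|g|)^2/t^2)$ balls of radius $t$ in any norm $|\cdot|$, where $g$ is standard Gaussian. \emph{Grothendieck's inequality}, in the form used in \cite{SS05}, says that a matrix of inner products of vectors of norm at most one lies in twice the convex hull of the rank-one sign matrices.

\section{Uniform sampling bounds (Proof of Lemma~\ref{lem:samp})}\label{app:samp}

Let $T=\{UA^\top+BV^\top\}$. Let $\mathcal N$ be the set of matrices that have two factorizations
\[
N=AG=G'B^\top,\qquad\|A\|_{2,\infty},\|B\|_{2,\infty}\le2\sqrt\nu,\quad\|G\|_\F,\|G'\|_\F\le1 .
\]
Define the deterministic class
\[
\cH=\{H=H_T+N:\ H_T\in T,\ \|H_T\|_\F\le2,\ N\in\mathcal N,\ \|H\|_\F\le2\}.
\]
Since $\|\cP_T(e_ie_j^\top)\|_\F^2\le2\nu$, all $H\in\cH$ satisfy $\|H\|_\infty\le5\sqrt\nu$. Let $\|H\|_{(s)}$ be the maximum of $\|\cP_OH\|_\F$ over all $O\subseteq[n]\times[n]$ of degree at most $s$. By Fact~\ref{f:bern}, we may assume that $\Omega$ has degree at most $2np$.

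\paragraph{Step 1: entrywise covering numbers.} We claim that for $0<t\le5\sqrt\nu$, the class $\cH$ has a $t$-net in $\|\cdot\|_\infty$ of log-cardinality $O(\nu\ell/t^2)$. The net need not be contained in $\cH$, and it suffices to treat the two summands separately. For a standard Gaussian matrix $g$ we have $\mathbb E\|\cP_Tg\|_\infty\lesssim\sqrt{\nu\ell}$. The dual Sudakov inequality therefore handles $H_T$.

Let $N\in\mathcal N$. Order its rows by decreasing row norms of $G'$, and its columns by decreasing column norms of $G$. Let $\eta_m$ be the larger of the $m$-th row norm and the $m$-th column norm. The sequence $\eta_m$ is nonincreasing and $\sum_m\eta_m^2\le2$. In the new order, the positions are partitioned into the rectangles
\[
\{i<2^{k+1},\ 2^k\le j<2^{k+1}\}\quad\text{and}\quad\{2^k\le i<2^{k+1},\ j<2^k\},\qquad 0\le k\le\log_2n .
\]
Use $N=AG$ on the first rectangle and $N=G'B^\top$ on the second. On each, $N$ equals $g_k:=2\sqrt\nu\,\eta_{2^k}$ times a matrix of inner products of vectors of norm at most one. By monotonicity,
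\begin{equation}\label{eq:condense}
\sum_k2^kg_k^2\le8\nu\sum_m\eta_m^2\le16\nu .
\end{equation}

If $g_k\le t$, approximate the two rectangles by zero. Otherwise put $\bar g_k=t\lceil g_k/t\rceil\le2g_k$. By Grothendieck's inequality, each rectangle is $2\bar g_k$ times the mean of a random rank-one sign matrix. By Hoeffding's inequality and a union bound, it is within $t$, entrywise, of $2\bar g_k$ times some average of $O(g_k^2\ell/t^2)$ such sign matrices.

Each sign matrix takes $O(2^k)$ bits to specify. The original row and column indices of the rectangle take $O(2^k\ell)$ bits, and $\bar g_k$ takes $O(g_k/t)$ bits. As $g_k>t$, level $k$ costs $O(2^kg_k^2\ell/t^2)$ bits. Another $O(\ell)$ bits record which levels are nonzero. By \eqref{eq:condense}, the whole approximation has a description of $O(\nu\ell/t^2)$ bits. This proves the claim.

\paragraph{Step 2: sampling the level sets.} Let $t_0$ be the largest integer power of two not exceeding $\eps/(8n)$. Let $\mathcal T$ be the set of such powers in $[t_0,5\sqrt\nu]$. The hypothesis on $p$ forces $\nu\le1$ and $n\ge1/\eps$, so $|\mathcal T|\lesssim\ell$. For $H\in\cH$ and $t\in\mathcal T$, take a net point within $t$ of $H$, and let $\mathcal A_t$ be the set of positions at which that point exceeds $2t$ in magnitude. Then
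\begin{equation}\label{eq:sandwich}
\{|H_{ij}|>3t\}\subseteq\mathcal A_t\subseteq\{|H_{ij}|>t\},\qquad
\sum_{t\in\mathcal T}t^2\,\mathbf 1\{(i,j)\in\mathcal A_t\}\le\tfrac43H_{ij}^2 .
\end{equation}
Consider all sets obtained from a possible $\mathcal A_t$ by deleting at most $16/(st^2)$ rows and columns. Their log-cardinality is $O(m_t)$, where $m_t=(\nu+1/s)\ell/t^2\gtrsim\ell$. By Fact~\ref{f:bern} and a union bound, with high probability every such set $\mathcal A$ satisfies
\begin{equation}\label{eq:count}
|\mathcal A\cap\Omega|\le2p|\mathcal A|+Cm_t,\qquad p|\mathcal A|\le2|\mathcal A\cap\Omega|+Cm_t .
\end{equation}
The hypothesis on $p$ gives $\sum_{t\in\mathcal T}t^2m_t\lesssim\eps^2p$.

Every entry with $|H_{ij}|>3t_0$ has a level $t\in\mathcal T$ with $3t<|H_{ij}|\le6t$. Hence
\[
H_{ij}^2\le9t_0^2+36\sum_{t\in\mathcal T}t^2\,\mathbf 1\{(i,j)\in\mathcal A_t\}.
\]
Sum this over $\Omega$, or over all positions, and apply \eqref{eq:count} and then \eqref{eq:sandwich}. The result is
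\begin{equation}\label{eq:rip}
p^{-1}\|\PO H\|_\F^2\lesssim\|H\|_\F^2+\eps^2,\qquad\|H\|_\F^2\lesssim p^{-1}\|\PO H\|_\F^2+\eps^2 .
\end{equation}

\paragraph{Step 3: subsets of small degree.} The quantity $\|H\|_{(s)}^2$ is the value of a bipartite $b$-matching problem, whose linear relaxation is integral. By duality there are $a_i,b_j\ge0$ with
\[
s\sum_ia_i+s\sum_jb_j+\sum_{i,j}(H_{ij}^2-a_i-b_j)_+=\|H\|_{(s)}^2\le4 .
\]
Obtain $\mathcal A'_t$ from $\mathcal A_t$ by deleting the rows with $a_i>t^2/4$ and the columns with $b_j>t^2/4$. At most $16/(st^2)$ are deleted, so \eqref{eq:count} applies. On $\mathcal A_t'$ we have $H_{ij}^2\le2(H_{ij}^2-a_i-b_j)_+$. Together with \eqref{eq:sandwich}, this gives $\sum_tt^2|\mathcal A'_t|\le\frac83\|H\|_{(s)}^2$.

An entry at level $t$ either lies in $\mathcal A'_t$ or satisfies $H_{ij}^2\le144(a_i+b_j)$. Thus, for $O\subseteq\Omega$ of degree at most $sp$,
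\begin{equation}\label{eq:sparse}
\|\cP_OH\|_\F^2\le9t_0^2|\Omega|+36\sum_tt^2|\mathcal A'_t\cap\Omega|+144\,sp\Big(\sum_ia_i+\sum_jb_j\Big)\lesssim p\big(\|H\|_{(s)}^2+\eps^2\big).
\end{equation}

\paragraph{Step 4: from $\cH$ to $\cD$.} Let $L^\circ$ be admissible and $H\in\cD$. Write $H=HQ+\Pi^{1/2}G$. Applying \eqref{eq:spread} to the rows of the first term and the columns of the second gives $\|H\|_{(s)}\le2\eps$.

Also write $H=U^\circ A^\top+BV^{\circ\top}+N$, where $\|A\|_\F^2+\|B\|_\F^2\le1$ and
\[
N=(I-P)H(I-Q)=(I-P)\Pi^{1/2}G=G'\Gamma^{1/2}(I-Q).
\]
The rows of $(I-P)\Pi^{1/2}$ and of $(I-Q)\Gamma^{1/2}$ have norm at most $2\sqrt\nu$, so $N\in\mathcal N$. Put
\[
H''=(U^\circ-UR_1)A^\top+B(V^\circ-VR_2)^\top .
\]
By \eqref{eq:adm}, $|H''_{ij}|\le\eps n^{-1/2}(\|A_{j\cdot}\|+\|B_{i\cdot}\|)$. Hence $\|H''\|_\F\le2\eps$ and $\|\PO H''\|_\F\le2\eps\sqrt p$. The matrix $H'=H-H''$ therefore belongs to $\cH$ and satisfies $\|H'\|_{(s)}\le4\eps$. The lemma follows from \eqref{eq:rip} and \eqref{eq:sparse} for $H'$ and the triangle inequality. \qed

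\section{Certificates for random factors (Proof of Lemma~\ref{lem:cert})}\label{app:cert}

The fourth-moment argument follows \cite{BBH12}. Put $\xi_i=x_ix_i^\top-I$. We first show that with high probability
\begin{equation}\label{eq:four}
\sum_i\langle\xi_i,A\rangle^2\le Cn\|A\|_\F^2\qquad\text{for all }A\in\R^{r\times r}.
\end{equation}
By appending independent Gaussian columns to $X$, it suffices to treat $r=\lfloor\sqrt n\rfloor$. Fact~\ref{f:hw} bounds the sub-exponential norms of the marginals of $\xi_i$. Bernstein's inequality gives $\max_i\|\xi_i\|_\F\le\max_i\|x_i\|^2+\sqrt r\le Kr$ with probability at least $1-ne^{-2r}\ge1-e^{-r}$. Fact~\ref{f:alpt} with $D=r^2$ proves \eqref{eq:four}.

Fix a pseudo-expectation. Let $v=X^\top z$, $u_i=\langle x_i,v\rangle$ and $q=\|v\|^2=\sum_iz_iu_i$. Two applications of the Cauchy--Schwarz inequality for $\pE$, together with the constraints, give
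\[
(\pE q)^2=\Big(\pE\sum_iz_i\,w_iu_i\Big)^2\le\pE\sum_iw_iu_i^2,\qquad
\Big(\pE\sum_iw_iu_i^2\Big)^2\le s\,\pE\sum_iu_i^4 .
\]
We have $u_i^2=\langle\xi_i,vv^\top\rangle+q$. By \eqref{eq:four}, the polynomial $Cnq^2-\sum_i\langle\xi_i,vv^\top\rangle^2$ is a positive semidefinite quadratic form in the entries of $vv^\top$, hence a sum of squares. It follows that $\pE\sum_iu_i^4\lesssim n\,\pE q^2$.

The polynomial $q(\|X\|^2\|z\|^2-q)$ is also a sum of squares, so $\pE q^2\le2n\,\pE q$ by \eqref{eq:basicXY}. Altogether $(\pE q)^4\lesssim sn^2\,\pE q$, that is, $\pE q\lesssim(sn^2)^{1/3}$. The lemma follows because $P_X\preceq2XX^\top/n$. \qed

\section{The entrywise expansion (Proof of Theorem~\ref{thm:expand})}\label{app:expand}

All bounds in this appendix hold with high probability. Each statement about rows has a counterpart for columns with the same proof. Let $\Omega_m=\{k\in\mathcal J:(m,k)\in\Omega\}$. Chernoff bounds give $|\Omega_m|=(1+o(1))np$, and show that at most $2\rho np+C\ell$ indices $k\in\Omega_m$ have $|W_{mk}|>\sigma$. In particular, $np/2\le A_m\le2np$. Conditionally on $\Omega$, Facts~\ref{f:hw} and \ref{f:cov} give, for all $m\in[n]$,
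\begin{equation}\label{eq:pre}
\|\alpha_m\|\lesssim\sigma\gamma\sqrt\ell,\qquad\|Y_{\Omega_m}\|\lesssim\sqrt{np},\qquad
\Big\|\sum_{k\in\mathcal J}\pi_{mk}y_ky_k^\top-A_mI\Big\|\lesssim np\,\gamma\sqrt\ell .
\end{equation}
Here a set in the subscript selects rows.

\subsection{Step 1: an explicit approximate stationary point}

Let $X^\circ$ and $Y^\circ$ have rows $x_m^\circ=x_m+\Sigma^{-\top}\alpha_m$ and $y_k^\circ=y_k+\Sigma^{-1}\beta_k$. By \eqref{eq:pre},
\begin{equation}\label{eq:close}
\|X^\circ-X\|_{2,\infty}+\|Y^\circ-Y\|_{2,\infty}\lesssim\omega\gamma\sqrt\ell=o(1).
\end{equation}
Put $L^\circ=X^\circ\Sigma Y^{\circ\top}$ and $H^\circ=L^\circ-L^\star$. Then
\[
H^\circ_{mk}=\langle\alpha_m,y_k\rangle+\langle x_m,\beta_k\rangle+\alpha_m^\top\Sigma^{-1}\beta_k .
\]
The summand of $\alpha_m$ that involves $y_k$, if there is one, contributes $O(\sigma\gamma^2\ell)$ to $\langle\alpha_m,y_k\rangle$. The rest of $\alpha_m$ is independent of $y_k$ and contributes $O(\sigma\gamma\ell)$ by Fact~\ref{f:hw}. Thus
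\begin{equation}\label{eq:Hinf}
|\langle\alpha_m,y_k\rangle|+|\langle x_m,\beta_k\rangle|\lesssim\sigma\gamma\ell,\qquad
|\alpha_m^\top\Sigma^{-1}\beta_k|\lesssim\sigma\gamma^2\ell,\qquad\|H^\circ\|_\infty\lesssim\sigma\gamma\ell=o(\sigma).
\end{equation}
This includes \eqref{eq:lead}.

Let $W^\circ=W-H^\circ$ and $\Psi^\circ=\PO\psi(W^\circ)$. We claim that for every $m\in[n]$,
\begin{equation}\label{eq:score}
g_m:=\sum_{k\in\mathcal J}\Psi^\circ_{mk}y^\circ_k\qquad\text{satisfies}\qquad\|g_m\|\lesssim np\,\sigma\gamma\Delta .
\end{equation}
By \eqref{eq:close}, replacing $y_k^\circ$ with $y_k$ changes $g_m$ by $O(np\,\sigma\omega\gamma\sqrt\ell)$. For $k\in\Omega_m$, Taylor's theorem and \eqref{eq:Hinf} give
\[
\Psi^\circ_{mk}=\Psi_{mk}-\pi_{mk}\langle\alpha_m,y_k\rangle-\pi_{mk}\langle x_m,\beta_k\rangle+\xi_{mk},\qquad|\xi_{mk}|\lesssim\sigma\gamma^2\ell^2 .
\]
Using the definition of $\alpha_m$, we obtain
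\[
\sum_{k\in\mathcal J}\Psi^\circ_{mk}y_k=\Big(A_mI-\sum_{k\in\mathcal J}\pi_{mk}y_ky_k^\top\Big)\alpha_m-\sum_{k\in\mathcal J}\pi_{mk}\langle x_m,\beta_k\rangle y_k+\sum_{k\in\Omega_m}\xi_{mk}y_k .
\]
By \eqref{eq:pre}, the first term has norm $O(np\,\sigma\gamma^2\ell)$ and the third has norm $O(np\,\sigma\gamma^2\ell^2)$. The coefficients in the second term are functions of $(X,\Omega)$, and are therefore independent of $Y$. Their Euclidean norm is $O(\sqrt{np}\,\sigma\gamma\ell)$. Fact~\ref{f:hw} bounds that term by $O(\sqrt{np}\,\sigma\gamma\ell\sqrt{r\ell})=O(np\,\sigma\gamma^2\ell^{3/2})$. This proves \eqref{eq:score}.

\subsection{Step 2: the estimate on the submatrix}

From here on, $X,Y,X^\circ,Y^\circ$ and $L^\circ$ denote their restrictions to $\mathcal I$, $\mathcal J$ or $\mathcal I\times\mathcal J$. These matrices and $Z$ are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the restricted factors and $\Omega\cap(\mathcal I\times\mathcal J)$. The vectors $x_i$ and $y_j$, the set $\Omega_i$ and its column counterpart are mutually independent and independent of $\mathcal F$.

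We apply Theorem~\ref{thm:oracle} in dimension $n-1$, with $U,V$ spanning the column spaces of $X,Y$. Since $r\le\sqrt{n-1}$, Lemma~\ref{lem:cert} applies. By \eqref{eq:close}, the projections associated with $L^\circ$ are within $o(1)$ of $UU^\top$ and $VV^\top$ in spectral norm. Their diagonal entries are at most $\nu$ when $C_\nu$ is large, so they belong to $\cC$. The rows of $(X^\circ-X)(X^{\circ\top}X^\circ)^{-1/2}$ have norm $o(n^{-1/2})$, which gives \eqref{eq:adm}. Hence $L^\circ$ is admissible.

Condition (i) holds because $\|H^\circ\|_\infty\le\sigma$. Condition (ii) holds because $|\psi|\le3\sigma$ and $\|L^\circ\|_\F\le2n\|\Sigma\|_\F$. Moreover, $\sigma_r(L^\circ)\ge\smin/2\ge C_0\lambda$. By \eqref{eq:score} and its column counterpart,
\[
e\lesssim\frac{1}{p\sqrt n}\cdot\sqrt n\cdot np\,\sigma\gamma\Delta=n\sigma\gamma\Delta .
\]
The final radius is at most $\sigma\le n\sigma\gamma\Delta$, and rank-$r$ truncation at most doubles the distance to $L^\circ$. Thus
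\[
\|Z-L^\circ\|_\F\lesssim n\sigma\gamma\Delta=o(\smin).
\]

Let $\widehat X=\widehat PX^\circ$ and $\widehat Y=\widehat QY^\circ$. Let $D=\widehat Y-Y^\circ$, and denote the rows of $\widehat Y$ and $D$ by $\widehat y_k$ and $d_k$. The identity $X^\circ\Sigma D^\top=(Z-L^\circ)(I-\widehat Q)$ implies
\begin{equation}\label{eq:D}
\|\Sigma D^\top\|_\F\lesssim\sqrt n\,\sigma\gamma\Delta,\qquad\|D\|_\F\lesssim\sqrt n\,\omega\gamma\Delta=o(\sqrt n).
\end{equation}
In particular, $\widehat X$ and $\widehat Y$ are bases of the column and row spaces of $Z$, and their singular values are $(1+o(1))\sqrt n$. From $Z=\widehat X\Sigma\widehat Y^\top+\widehat P(Z-L^\circ)\widehat Q$ we get
\begin{equation}\label{eq:core}
Z=\widehat X\widehat\Sigma\widehat Y^\top,\qquad\widehat\Sigma=\Sigma+\Xi,\qquad\|\Xi\|_\F\lesssim\sigma\gamma\Delta,\qquad\|\widehat\Sigma^{-1}\|\le2\omega/\sigma .
\end{equation}
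All these matrices are $\mathcal F$-measurable.

\subsection{Step 3: the regression on row $i$}

We can write $\widehat u=\widehat Y\widehat a$, where $\widehat a$ minimizes the convex function
\[
\Phi(a)=\sum_{k\in\Omega_i\cap\mathcal J_0}h(M_{ik}-\langle a,\widehat y_k\rangle).
\]
Put $a^\circ=\Sigma^\top x_i+\alpha_i$. We shall prove that
\begin{equation}\label{eq:reg}
\|\widehat a-a^\circ\|\lesssim\sigma\gamma\Delta\sqrt\ell .
\end{equation}
The residuals at $a^\circ$ are $W^\circ_{ik}-\epsilon_k$, where $\epsilon_k=\langle a^\circ,d_k\rangle$. Since $\|\alpha_i\|\le\sigma$, we have $\epsilon_k^2\le2f_k$ with
\[
f_k=(x_i^\top\Sigma d_k)^2+\sigma^2\|d_k\|^2 .
\]

\paragraph{Exceptional indices.} By \eqref{eq:D} and Fact~\ref{f:hw}, $\sum_kf_k\le\bar f:=Cn\sigma^2\gamma^2\Delta^2\ell$. Define
\[
\cE=\{k:f_k>p\bar f/\ell\}\cup(\mathcal J\setminus\mathcal J_0).
\]
We have $\widehat Q_{kk}=(1+o(1))\|\widehat y_k\|^2/n$. So $\|\widehat y_k\|\lesssim\sqrt{r\ell}$ on $\mathcal J_0$. Outside $\mathcal J_0$ we have $\|d_k\|^2\ge r\ell$, provided that $C_\nu$ is large. By \eqref{eq:D}, $|\mathcal J\setminus\mathcal J_0|\lesssim\Delta^2/(p\ell)\lesssim1/p$. Therefore $|\cE|\lesssim\ell/p$.

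The set $\cE$ and the numbers $f_k$ are independent of $\Omega_i$. Fact~\ref{f:bern} gives
\begin{equation}\label{eq:exc}
|\Omega_i\cap\cE|\lesssim\ell,\qquad\sum_{k\in\Omega_i\setminus\cE}f_k\lesssim p\bar f\lesssim np\,\sigma^2\gamma^2\Delta^2\ell=o(np\,\sigma^2).
\end{equation}
Combined with \eqref{eq:close}, this shows that
\begin{equation}\label{eq:design}
\|(\widehat Y-Y)_{\Omega_i\setminus\cE}\|_\F=o(\sqrt{np}),\qquad\|\widehat Y_{\Omega_i\setminus\cE}\|+\|Y^\circ_{\Omega_i}\|\lesssim\sqrt{np}.
\end{equation}

\paragraph{The gradient.} Compare $-\nabla\Phi(a^\circ)=\sum_{k\in\Omega_i\cap\mathcal J_0}\psi(W^\circ_{ik}-\epsilon_k)\widehat y_k$ with $g_i$. The exceptional indices contribute $O(\ell\sigma\sqrt{r\ell})$ to either sum. Over $\Omega_i\setminus\cE$, the difference of the two sums is
\[
\sum_k\psi(W^\circ_{ik}-\epsilon_k)\,d_k+\sum_k\big[\psi(W^\circ_{ik}-\epsilon_k)-\psi(W^\circ_{ik})\big]y_k^\circ .
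\]
By Cauchy--Schwarz, \eqref{eq:exc} and \eqref{eq:design}, its norm is $O\big(\sqrt{np}\,(p\bar f)^{1/2}\big)$. Also $\ell\sqrt{r\ell}\le np\,\gamma^2\ell^{5/2}\le np\,\gamma\Delta\sqrt\ell$. In view of \eqref{eq:score},
\begin{equation}\label{eq:grad}
\|\nabla\Phi(a^\circ)\|\lesssim np\,\sigma\gamma\Delta\sqrt\ell=o(np\,\sigma).
\end{equation}

\paragraph{The curvature.} Fact~\ref{f:cov} gives $Y_{\Omega_i}^\top Y_{\Omega_i}\succeq(1-o(1))np\,I$. With a union bound over subsets, it also gives
\[
\|Y_B\|^2\lesssim r+\ell+c_1np\log(2e/c_1)\qquad\text{for all }B\subseteq\Omega_i\text{ with }|B|\le c_1np .
\]
Fix the constant $c_1$ small enough that this implies $\|Y_B\|^2\le np/4$.

Let $\|a-a^\circ\|\le c_2\sigma$. Call $k\in\Omega_i$ \emph{bad} if $k\in\cE$, or $|W_{ik}|>\sigma$, or $|\epsilon_k|>\sigma/4$, or $|\langle a-a^\circ,\widehat y_k\rangle|>\sigma/4$. By \eqref{eq:exc} and \eqref{eq:design}, there are at most $(2\rho+Cc_2^2+o(1))np$ bad indices. This is at most $c_1np$ when $c_{\mathsf{out}}$ and $c_2$ are small. Every other $k\in\Omega_i$ lies in $\mathcal J_0$ and has a residual of magnitude at most $2\sigma$, where $\psi'=1$. Using \eqref{eq:design} again, we conclude that
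\[
\nabla^2\Phi(a)\succeq\tfrac14np\,I\qquad\text{whenever }\|a-a^\circ\|\le c_2\sigma .
\]
By convexity and \eqref{eq:grad}, $\Phi$ has a unique minimizer, at distance at most $4\|\nabla\Phi(a^\circ)\|/(np)$ from $a^\circ$. This proves \eqref{eq:reg}. In the same way, $\widehat c=\widehat X\widehat b$ with $\|\widehat b-\Sigma y_j-\beta_j\|\lesssim\sigma\gamma\Delta\sqrt\ell$.

\subsection{Step 4: assembling the expansion}

Let $\delta_a=\widehat a-\Sigma^\top x_i$ and $\delta_b=\widehat b-\Sigma y_j$. By \eqref{eq:core}, $\widetilde L_{ij}=\widehat a^\top\widehat\Sigma^{-1}\widehat b$. Substituting $\widehat a=\widehat\Sigma^\top x_i+(\delta_a-\Xi^\top x_i)$ and $\widehat b=\widehat\Sigma y_j+(\delta_b-\Xi y_j)$ gives the identity
\[
\widetilde L_{ij}-L^\star_{ij}=\langle\delta_a,y_j\rangle+\langle x_i,\delta_b\rangle-x_i^\top\Xi y_j+(\delta_a-\Xi^\top x_i)^\top\widehat\Sigma^{-1}(\delta_b-\Xi y_j).
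\]
The vector $\delta_a-\alpha_i=\widehat a-a^\circ$ is independent of $y_j$. So \eqref{eq:reg} and Fact~\ref{f:hw} give $|\langle\delta_a-\alpha_i,y_j\rangle|\lesssim\sigma\gamma\Delta\ell$. The same bound holds for $\langle x_i,\delta_b-\beta_j\rangle$.

Since $\Xi$, $x_i$ and $y_j$ are independent, Fact~\ref{f:hw} also gives $\|\Xi^\top x_i\|+\|\Xi y_j\|\lesssim\sigma\gamma\Delta\sqrt\ell$ and $|x_i^\top\Xi y_j|\lesssim\sigma\gamma\Delta\ell$. Both vectors in the last term of the identity then have norm $O(\sigma\gamma\ell)$. That term is therefore $O(\omega\sigma\gamma^2\ell^2)=O(\sigma\gamma\Delta)$. This proves \eqref{eq:expand}.

It remains to treat the variance estimate. The fitted residuals satisfy
\[
M_{ik}-\widehat u_k-W_{ik}=-H^\circ_{ik}-\epsilon_k-\langle\widehat a-a^\circ,\widehat y_k\rangle .
\]
By \eqref{eq:Hinf} and \eqref{eq:reg}--\eqref{eq:design}, the squares of these differences sum to $o(np\,\sigma^2)$ over $\Omega_i\setminus\cE$. There are $o(np)$ other indices in $\Omega_i$. The functions $\psi^2/\sigma^2$ and $\psi'$ are bounded and $O(1/\sigma)$-Lipschitz. Hence the two sums defining $\widehat\tau_{\mathsf{row}}$ equal $\sum_{k\in\mathcal J}\Psi_{ik}^2+o(np\,\sigma^2)$ and $A_i+o(np)$. It follows that
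\[
\widehat\tau_{\mathsf{row}}=A_i^{-2}\sum_{k\in\mathcal J}\Psi_{ik}^2+o\big(\sigma^2/(np)\big)=O\big(\sigma^2/(np)\big).
\]
Finally, $Z^\dagger\widehat c=\widehat Y(\widehat Y^\top\widehat Y)^{-1}\widehat\Sigma^{-1}\widehat b$, and $\|\widehat\Sigma^{-1}\widehat b-y_j\|\lesssim\omega\gamma\ell=o(1)$. So $n\|Z^\dagger\widehat c\|^2=\|y_j\|^2+o(1+\|y_j\|^2)$. Together with the column counterparts, this proves \eqref{eq:var}. \qed

\section{Lower bounds (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

\paragraph{Part (a).} Put $\varsigma=\smin/n$. After changing a sign if necessary, $L^\star$ contains a term $\varsigma uv^\top$, where $u$ and $v$ are columns of $X$ and $Y$. Draw independent Rademacher vectors $u',v'$. Given them, couple $E_{ij}\sim\mathcal N(0,\sigma_0^2)$ maximally with $W_{ij}\sim\mathcal N(\varsigma u'_iv'_j,\sigma_0^2)$, independently over positions. Set $S^\star=W-E$. Each entry of $S^\star$ is nonzero with a common probability that does not depend on $u',v'$ and is at most $\varsigma/(2\sigma_0)\le\rho_{\mathsf s}/2$.

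Exchanging $(u,v)$ with $(u',v')$ leaves the joint law with $M$ unchanged. It moves $L^\star$ by $\varsigma\|uv^\top-u'v'^\top\|_\F$, which exceeds $\varsigma n$ with probability $1-o(1)$. On that event, no estimate is at distance less than $\varsigma n/2$ from both candidates. The claim follows by symmetry.

\paragraph{Part (b).} Take Rademacher factors and $\Sigma=\varsigma I$, with $\varsigma$ as large as required. Let $W=tL^\star$ with $t=\sigma\sqrt{\rho/2}/(\varsigma\sqrt r)$. By \eqref{eq:basicXY}, with high probability every row and column of $W$ has squared norm at most $\rho\sigma^2n$, and so has at most $\rho n$ entries above $\sigma$. Set $W=0$ on the complementary event.

With high probability, the data coincide with those generated by the core matrix $(1+t)\Sigma$ and no corruption. The two targets are at distance $t\|L^\star\|_\F\ge t\varsigma n\sqrt r/2\ge\sigma n\sqrt\rho/3$. Any estimate is at least half this far from one of them.

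\paragraph{Part (c).} After rescaling, the planted vector problem presents the matrix $[\,v,G\,]\,O\in\R^{2n\times(r+1)}$. Here $O$ is an unknown orthogonal matrix and $G$ is standard Gaussian. The vector $v$ is independent of $G$. Its entries are i.i.d., distributed as $\mathcal N(0,2/\rho)$ with probability $\rho/2$ and equal to zero otherwise.

Split $v$ into halves $v_1,v_2$, and $G$ into halves $X,Y$. Multiplying the upper half of the observed matrix by the transpose of its lower half cancels $O$ and produces
\[
M=XY^\top+v_1v_2^\top .
\]
The corruption $v_1v_2^\top$ is independent of $(X,Y)$. With probability $1-o(1)$, its support has degree at most $\rho n$, and $\|v_1\|$ and $\|v_2\|$ equal $(1+o(1))\sqrt n$. Subtracting the assumed estimate from $M$ gives $v_1v_2^\top$ up to Frobenius error $o(n)$. By Wedin's theorem, the leading pair of singular vectors then recovers $(v_1,v_2)$, up to a common sign, with vanishing relative error. \qed

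\end{document}
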